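# Constrained Reinforcement Learning Without Cancellation Across Time Windows: The Minimax Rate for Communicating CMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study average-reward constrained Markov decision processes (CMDPs) in which an overrun in one period cannot be repaid in another. After $T$ steps, an auditor selects $K$ disjoint time windows and one cost component in each, and adds up the overruns. For communicating CMDPs with $S$ states, $A$ actions, $m$ constraints and diameter $D$, we give a polynomial-time algorithm that, with high probability, keeps this sum below
$$\tilde O\Big(\sqrt{DSAT}+\min\{m+1,S\}^{1/4}\sqrt{DKT}+DS^3A\Big).$$
It needs no prior, no Slater condition and no knowledge of $D$. For long horizons and $m\ge2$, we prove a lower bound that matches in all six parameters, up to logarithmic factors. Already the case $K=1$ improves the Bayesian bound $\tilde O(DS\sqrt{AT})$ of Provodin, Kaptein and Pechenizkiy (2024).

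## 1 Introduction

An agent in a CMDP minimizes one long-run average cost while keeping several others within budget (Altman, 1999). When the transitions are unknown, performance is usually measured by the total excess of each cost at the end of the interaction. This measure allows cancellation. An agent may overspend for half of the time, underspend for the other half, and appear to have done nothing wrong.

Provodin et al. (2024) gave a posterior sampling algorithm for communicating CMDPs, with a Bayesian bound of $\tilde O(DS\sqrt{AT})$ under the Slater condition. Their definition of regret forbids all cancellation, but their proof concerns the signed totals. Indeed, no algorithm has sublinear regret when all cancellation is forbidden (Remark 2.1). The other results in Table 1 also concern totals. We ask how much cancellation can be forbidden, and at what price.

| Work | Bound | Windows | Guarantee | Polynomial time |
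|---|---|---|---|---|
| Chen et al. (2022), Alg. 3 | $\mathrm{sp}\,(S^2AT^2)^{1/3}$ | total only | frequentist | yes |
| Chen et al. (2022), Alg. 4 | $\mathrm{sp}\,S\sqrt{AT}$ | total only | frequentist | not known |
| Yu, Bae and Lee (2026) | $\gamma^{-1}(1+\mathrm{sp}^2)S^2A\sqrt T$ | total only | frequentist | yes |
| Provodin et al. (2024) | $DS\sqrt{AT}$ | total only | Bayesian | yes |
| **Theorem 4.1** | $\sqrt{DSAT}+n^{1/4}\sqrt{DKT}$ | any $K$ | frequentist | yes |
| **Lower bound** (Corollary 4.3) | $\sqrt{DSAT}+n^{1/4}\sqrt{DKT}$ | any $K$ | | |

*Table 1. Leading terms of regret and violation, without logarithms. Here $n=\min\{m+1,S\}$, $\mathrm{sp}$ is a bias span and $\gamma$ is the Slater gap. The first three rows allow weakly communicating CMDPs, treat one constraint, and take the span as input.*

**Our main result** is the minimax rate of the regret summed over the worst $K$ windows. It has three consequences for long horizons.

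1. The bound of Provodin et al. improves by a factor $\sqrt{DS}$, and holds with high probability on every feasible instance.
2. Auditing up to $SA/\sqrt n$ windows is free: the rate is that of unconstrained learning.
3. Beyond that point, the rate grows as the fourth root of the number of constraints, until that number reaches $S$.

Section 2 defines the problem, and Section 3 presents the algorithm. Section 4 states both bounds and derives the upper bound from three lemmas. Section 5 discusses earlier work, and Section 6 concludes. The remaining proofs are in Appendix A.

## 2 Problem formulation

### 2.1 Constrained Markov decision processes

There are $S\ge2$ states, $A$ actions and $d=SA$ pairs $x=(s,a)$. The kernel is $p$, the costs are $c_0,\dots,c_m\in[0,1]^d$, and the thresholds are $\tau_1,\dots,\tau_m\in[0,1]$. The diameter $D$ is the maximum, over ordered pairs of states, of the least expected time to travel from the first to the second.

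We encode a transition from $s$ to $s'$ by the vector $v=\mathbf 1_{s'}-\mathbf 1_s\in\mathbb R^S$. Let $\theta_x=\mathbb E v$ and $\Sigma_x=\mathbb E vv^\top$ under $s'\sim p(\cdot|x)$. For $\nu\in\mathbb R_+^d$, put
$$|\nu|=\sum_x\nu_x,\qquad \theta(\nu)=\sum_x\nu_x\theta_x,\qquad \Sigma(\nu)=\sum_x\nu_x\Sigma_x .$$
We write $\|f\|_G^2=f^\top Gf$. The benchmark is the occupancy-measure program
$$J^*=\min\{c_0\cdot\mu:\ \mu\ge0,\ |\mu|=1,\ \theta(\mu)=0,\ c_i\cdot\mu\le\tau_i\text{ for }1\le i\le m\}.\tag{1}$$
No feasible policy has average cost below $J^*$. Let $\mu^*$ be a minimizer, and set $\tau_0=J^*$.

### 2.2 The reinforcement learning problem

The agent knows the costs and $\tau_1,\dots,\tau_m$, but not $p$, $D$ or $J^*$. It follows a single trajectory $x_1,\dots,x_T$. For $1\le K\le T$, its *$K$-window regret* is
$$\mathrm{Reg}_K(T)=\max_{I_1,\dots,I_K}\ \sum_{k=1}^K\ \max_{0\le i\le m}\Big[\sum_{t\in I_k}\big(c_i(x_t)-\tau_i\big)\Big]_+,$$
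where the $I_k$ are disjoint intervals in $\{1,\dots,T\}$, possibly empty. Even $\mathrm{Reg}_1$ bounds the usual regret and every cumulative violation, at all times.

**Remark 2.1.** Provodin et al. take the positive part at every step, as $\mathrm{Reg}_T$ does. Suppose every state has two actions, with $(c_0,c_1)=(0,1)$ and $(1,0)$, and let $\tau_1=1/2$. The Slater condition holds and $J^*=1/2$. Each step adds $1/2$ to one of their two regrets, so one of them is at least $T/4$. We therefore read their Theorem 4.1 as a statement about expected signed totals. These are at most $\mathbb E\,\mathrm{Reg}_1(T)$.

### 2.3 Assumptions

**Assumption 2.2.** The diameter is finite and (1) is feasible.

## 3 BalConRL: Learning algorithm with balanced restarts

Fix $\delta\in(0,1)$ and a sufficiently large absolute constant $C_0$. Put
$$L=\Big\lceil C_0\log\frac{SA(m+1)T}{\delta}\Big\rceil,\qquad n=\min\{m+1,S\},\qquad b=\lceil\sqrt n\rceil,$$
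$$E=dL^4,\qquad B=L^5\sqrt b,\qquad \Lambda=LSB^2 .$$
The letter $C$ denotes absolute constants independent of $C_0$, so we may assume that $L$ exceeds any of them. The notation $\tilde O$ hides powers of $L$. "With high probability" (w.h.p.) means outside an event of probability at most $e^{-L}$ times a fixed polynomial in $S,A,m,T,L$.

**Batches.** A *batch* $\nu\in\mathbb R_+^d$ is a vector of requested visit counts. The batches at *level* $\tau$ form the cone
$$\mathcal C(\tau)=\{\nu\ge0:\ c_0\cdot\nu\le\tau|\nu|,\ \ c_i\cdot\nu\le\tau_i|\nu|\text{ for }i\ge1\}.$$
The *imbalance* of $\nu$ is
$$\sup_{f\ne0}\ \frac{f\cdot\theta(\nu)}{\|f\|_{bI+\Sigma(\nu)}} .$$
It is subadditive, and it does not increase when $\nu$ is scaled down. By Cauchy–Schwarz, it is at most $1$ when $|\nu|=1$.

**Navigation.** A *trip* takes the agent to a requested state. The navigator keeps its own visit counts and empirical kernel $\hat p$, and refreshes them whenever a count reaches a power of two. For a pair $x$ with count $k$, a distribution $q$ is *plausible* if
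$$|\sqrt{q(s')}-\sqrt{\hat p(s'|x)}|\le\sqrt{L/\max\{1,k\}}\quad\text{for all }s'.$$
The navigator follows the policy that minimizes the expected hitting time over all actions and plausible distributions.

**Samples.** The executor described below stores the transitions it observes in one queue per pair. To *read* a sample is to remove the oldest entry of a queue. If the queue is empty, the agent first *fetches* an entry, by travelling to the state and playing the action.

**Planner.** A run at level $\tau$ starts with counts $N=\mathbf 1\in\mathbb R^d$ and *debts* $z=0\in\mathbb R^d$. Products and exponentials of vectors are coordinatewise. Each round has four steps.

1. Read *model samples* until the run has $\lceil N_x\rceil$ of them for each $x$. Let $\hat\theta_x$ and $\hat\Sigma_x$ be the averages of $v$ and $vv^\top$ over these samples. Let $V=EI+\sum vv^\top$, summed over all model samples. The *leverage* of a sample is $\|v\|_{V^{-1}}^2$, with $V$ taken just before that sample is added. Put
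$$\omega_x=L^3+L^2\cdot(\text{total leverage of the samples of }x),$$
$$\|y\|_\omega^2=\sum_x\omega_xy_x^2,\qquad \zeta=\sqrt E\,\frac{e^{z/10}}{\|e^{z/10}\|_\omega}.$$

2. With $G(y)=V/E+\hat\Sigma(Ny)$, minimize the convex function
$$F(y)=\|\hat\theta(Ny)\|^2_{G(y)^{-1}}+\frac E2\|y\|_\omega^2-\sum_x\omega_x(2+\zeta_x)y_x$$
subject to $Ny\in\mathcal C(\tau)$. Put $h=G(y)^{-1}\hat\theta(Ny)$ and $g_x=2\hat\theta_x\cdot h-h^\top\hat\Sigma_xh$.

3. For each $x$, read a $\mathrm{Poisson}(N_x/E)$ number of new *test samples*, and set
$$z_x\leftarrow\Big[z_x+\frac{N_xg_x-\omega_x(1+\zeta_x)}{E}-2\sum_{\text{test samples of }x}v\cdot h\Big]_+ .$$

4. Record the batch $Ny+(N-\mathbf 1)/E$, and set $N\leftarrow N+Ny$.

After every $b$ rounds, the planner *proposes* the sum of the last $b$ records. The run ends after $\lceil EL^3/b\rceil$ proposals.

The three terms of $F$ favor flow conservation, slow growth of the counts, and exploration, respectively. The debt of a pair grows when the test samples show that the model judged that pair too harshly.

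**Executor.** The executor has a length parameter $\ell\ge2$. Given a batch $\nu$, put
$$\bar\nu(s)=\Lambda+\sum_a\nu_{s,a},\qquad W=\sum_s\bar\nu(s),\qquad \rho=\frac{\bar\nu}{W},\qquad r=\max\Big\{\frac1\ell,\frac\Lambda W\Big\}\le\frac12 .$$
A *chain step* at $s$ plays $a$ with probability $\nu_{s,a}/\bar\nu(s)$ and stores the transition. With the remaining probability it *teleports*: it plays an arbitrary action and then makes a trip to a uniformly random state. Let $P$ be the transition matrix of this chain.

Write $\rho f=\sum_s\rho(s)f(s)$ and $\langle f,g\rangle=\rho(fg)$. The known function
$$e_i(s)=\sum_a\frac{\nu_{s,a}}{\bar\nu(s)}\big(c_i(s,a)-\tau_i\big)$$
is the mean excess cost of a chain step at $s$, for $i\ge1$. Define $e_0$ in the same way, with $\tau_0$ replaced by $c_0\cdot\nu/|\nu|$. Then $|e_i|\le1$, and $\rho e_i\le0$ for all $i$ whenever $\nu$ lies in some $\mathcal C(\tau)$.

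Let $\phi(s)=(e_i(s))_{i=0}^m/\sqrt{m+1}$ if $m+1\le S$, and $\phi(s)=\mathbf 1_s$ otherwise. Put $\psi=\phi-\rho\phi$. Then
$$\|\psi(s)\|_2\le2,\qquad e_i-\rho e_i=\lambda_i\cdot\psi\quad\text{for some }\lambda_i\text{ with }\|\lambda_i\|_2\le\sqrt n .\tag{2}$$
An execution has three steps.

1. *Pilot.* From each $s$, simulate $\lceil\bar\nu(s)\rceil$ chain steps, reading a sample whenever an action is drawn. Let $\hat P$ be the empirical matrix.

2. *Correction.* For $u\in\mathbb R^S$, define measures
$$q(s)=\rho(s)(1+u(s)),\qquad \sigma=\frac{q-(1-r)q\hat P}{r}.$$
Solve the linear program
$$\min_u\max_i\langle u,e_i\rangle\quad\text{s.t.}\quad \rho u=0,\quad \|u\|_\infty\le S^{-1/2},\quad \tfrac34\rho\le\sigma\le\tfrac54\rho .\tag{3}$$
If it is infeasible, take $q=\sigma=\rho$.

3. *Balanced restarts.* Run $H=\lceil L^4rW\rceil$ episodes. Each begins with a trip to a random start state, and ends with probability $r$ after each chain step. Let $Q_j$ be the sum of $\psi(s_t)$ over the chain steps of the first $j$ episodes, minus $j\,q\psi/r$. With $\alpha=r/L^6$, episode $j+1$ starts at $s$ with probability
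$$\sigma(s)-\alpha\rho(s)\,\psi(s)\cdot Q_j .\tag{4}$$
If $\alpha|\psi(s)\cdot Q_j|>1/4$ for some $s$, use $\sigma$ instead.

### 3.1 Algorithm description

The unknown level $J^*$ is approached from below. Each proposal is mixed with an *anchor* batch $\bar\mu$, so that trying a level above $J^*$ does no harm. Steps spent on trips, teleports and fetches are called *overhead*.

> **Algorithm 1 (BalConRL).** Input: $T,K,\delta$. Start with $\ell=2$.
>
> 1. Let $\bar\mu$ solve (1) without the constraint $\theta(\mu)=0$. Put $\bar\tau=c_0\cdot\bar\mu$.
> 2. Execute $\bar\mu$.
> 3. For $j=0,1,\dots$, start a new planner run at level $\tau=\bar\tau+2^j/T$. For each proposal $\nu$:
>    - if $|\nu|<|\bar\mu|$, execute $\bar\mu+\nu$;
>    - otherwise set $\bar\mu\leftarrow\bar\mu+|\bar\mu|\,\nu/|\nu|$ and $\bar\tau\leftarrow(\bar\tau+\tau)/2$, and go to line 2.
>
> Whenever the overhead since line 1 reaches $\ell(d+Kb)$, double $\ell$, discard all data, and go to line 1.

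The algorithm solves linear and smooth convex programs of polynomial dimension, each with an efficient separation oracle. Inverse-polynomial accuracy in minimizing $F$ suffices (Appendix A.3). Doubling the horizon removes the need to know $T$.

### 3.2 Importance of balancing the restarts

The following informal calculation explains the design. An optimal occupancy measure may mix several recurrent classes, so the agent must keep travelling between them. Restarting every $\ell$ steps costs about $DT/\ell$. With independent start states, a window of length $T/K$ can overrun by $\sqrt{\ell T/K}$, and tuning $\ell$ gives only a $T^{2/3}$ rate.

The feedback in (4) reduces the overrun to about $\ell\sqrt n$. Balancing $DT/\ell$ against $K\ell\sqrt n$ gives $n^{1/4}\sqrt{DKT}$.

## 4 Regret bound

**Theorem 4.1.** Under Assumption 2.2, with probability at least $1-\delta$, Algorithm 1 satisfies
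$$\mathrm{Reg}_K(T)\le\tilde O\Big(\sqrt{DSAT}+n^{1/4}\sqrt{DKT}+DS^3A\Big),\qquad n=\min\{m+1,S\}.$$

**Theorem 4.2.** Let $n\ge3$, $A\ge2$, $D\ge4\log_2S$ and $T\ge64n^{3/2}DK$. There is a CMDP with diameter at most $D$ and Slater gap $1/2$ on which every algorithm, even one that knows $p$, has
$$\mathbb E\,\mathrm{Reg}_K(T)\ge\tfrac1{75}\,n^{1/4}\sqrt{DKT}.$$

Jaksch et al. (2010, Theorem 5) proved an unconstrained lower bound of $0.015\sqrt{DSAT}$ for $S,A\ge10$, $D\ge20\log_AS$ and $T\ge DSA$. It applies here by taking all auxiliary costs to be zero. With $\delta=1/T$ in Theorem 4.1, we obtain the minimax rate.

**Corollary 4.3.** Let $S,A\ge10$, $m\ge2$, $D\ge20\log_2S$ and $T\ge\max\{DS^5A,\,64n^{3/2}DK\}$. Over feasible CMDPs of diameter at most $D$, the minimax expected $K$-window regret is
$$\tilde\Theta\Big(\sqrt{DSAT}+\min\{m,S\}^{1/4}\sqrt{DKT}\Big).$$

The upper bound holds for each instance. It therefore also holds under every prior on such CMDPs.

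### 4.1 Key lemmas

**Lemma 4.4 (Navigation lemma).** W.h.p., if $M$ trips are begun by time $T$, they use at most $CD(M+S^2AL^2)$ of the first $T$ steps.

The planner reaches any required mass within $\tilde O(d/b)$ nearly balanced proposals.

**Lemma 4.5 (Planning lemma).** Fix $w\le T$, and stop a run at level $\tau$ at its first proposal of mass at least $w$. The following hold w.h.p.

1. Each proposal lies in $\mathcal C(\tau)$ and has imbalance at most $CL^3\sqrt b$.
2. If $X$ is the sum of the proposals preceding $\nu$, then $\nu\le2(\mathbf 1+X)$. When $\nu$ is proposed, the run has read at most $CL^3(1+X_x)$ samples of each pair $x$.
3. If $\tau\ge J^*$, some proposal has mass at least $w$.

The executor carries out such a batch with an overrun that does not grow with its mass.

**Lemma 4.6 (Execution lemma).** Let $\nu$ have mass at most $2T$ and imbalance at most $B$. The following hold w.h.p. during its execution.

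1. For every $i$, the sum of $e_i(s_t)-\rho e_i$ over any stretch of consecutive chain steps is at most $\tilde O(\ell b)$.
2. The number of chain steps at each state $s$ lies between $L^4\bar\nu(s)/C$ and $CL^4\bar\nu(s)$.

### 4.2 Proof of Theorem 4.1

Call the time spent with one value of $\ell$ a *stage*. There are at most $L$ stages. Fix one of them.

The entries of the queue of $x$ are i.i.d. with law $p(\cdot|x)$. The batches, and the choice of which queue to read next, depend only on entries already read and on independent coins. Hence each read is a fresh sample given the earlier reads. Trips only delay the other components, and the end of the stage only truncates them. The three lemmas therefore apply, and we work on their events. The further concentration bounds used below follow from inequality (5) in Appendix A.1.

**The executed batches.** We claim that after $k$ anchor updates,
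$$|\bar\mu|=2^k,\qquad \bar\mu\in\mathcal C(\bar\tau),\qquad \bar\tau\le J^*+k/T .$$
This holds for $k=0$. If $\nu\in\mathcal C(\bar\tau+2^j/T)$ and $|\nu|\le|\bar\mu|$, then
$$\bar\mu+\nu\in\mathcal C(\bar\tau+2^{j-1}/T).$$
For $j=0$, this level is at most $J^*+(k+1)/T$. For $j\ge1$, it is the level of the preceding run. That run ended without an update, so its level is below $J^*$ by Lemma 4.5(3). The claim follows.

An anchor of mass at least $T$ takes at least $T$ steps to execute. So there are fewer than $L$ updates, each preceded by fewer than $L$ runs. Every executed batch thus has mass at most $2T$, lies in $\mathcal C(J^*+L/T)$, and has imbalance at most $CL^4\sqrt b\le B$. There are $\tilde O(d/b)$ executions.

**Regret in the stage.** Overhead contributes at most $\ell(d+Kb)$. Assign excess zero to teleports, since they are already counted as overhead. A chain step at $s_t$ then has conditional mean excess at most $e_i(s_t)+L/T$ in component $i$.

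W.h.p., the martingale part of the excess on every interval $I$ is at most $C\sqrt{L|I|}+CL$. Over $K$ disjoint intervals this sums to $\tilde O(\sqrt{KT})$. The executions cut those intervals into $K+\tilde O(d/b)$ pieces. By Lemma 4.6(1) and $\rho e_i\le0$, the sum of $e_i(s_t)$ on each piece is at most $\tilde O(\ell b)$. The stage therefore contributes
$$\tilde O\big(\ell(d+Kb)+\sqrt{KT}\big).$$

**Number of trips.** Trips arise from teleports, episode starts and fetches.

- By Lemma 4.6(2), each execution has at most $CL^4S\Lambda=\tilde O(S^2b)$ teleports. Their total is $\tilde O(S^3A)$.
- An execution with $r=\Lambda/W$ has $\tilde O(Sb)$ episodes. In the other executions, each chain step ends an episode with probability $1/\ell$, so they begin at most $C(T/\ell+L)$ episodes in total.
- Let $X$ be the sum of the batches completely executed so far. By Lemma 4.5(2), the next batch is at most $3(\mathbf 1+X)$, and the planners and pilots have requested at most $CL^3(X_x+L^2)$ samples of $x$. By Lemma 4.6(2), the executor has stored at least $L^4X_x/C-CL$ of them. Hence each pair is fetched at most $CL^5$ times.

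By Lemma 4.4, the overhead of the stage is $\tilde O(DT/\ell+DS^3A)$.

**Combining the stages.** The parameter $\ell$ is doubled only if
$$\ell(d+Kb)\le\tilde O(DT/\ell+DS^3A).$$
We may assume $d+Kb\le T$, since the theorem is trivial otherwise. Every stage then has
$$\ell(d+Kb)\le\tilde O\big(\sqrt{DT(d+Kb)}+DS^3A\big).$$
Summing over the stages gives the stated bound. For large $C_0$, the total failure probability is at most $\delta$. ∎

## 5 Related work

**Average-reward learning.** Singh et al. (2020) and Agarwal et al. (2022) studied CMDPs under mixing assumptions. For weakly communicating CMDPs, Chen et al. (2022) and Yu, Baek and Lee (2026) obtained efficient $T^{2/3}$ bounds. Yu, Bae and Lee (2026) reached $\sqrt T$ by adding the cumulative violation to the state. Without constraints, the minimax rate is attained by Zhang and Ji (2019), Boone and Zhang (2024), and Zamir et al. (2026).

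**Cancellation.** In episodic CMDPs, one can forbid cancellation by taking positive parts of the expected excess of each episode (Efroni et al., 2020; Müller et al., 2024; Stradi et al., 2024). That definition relies on free resets and on expected costs. Our windows are chosen in hindsight, and they measure realized costs along one trajectory.

**Techniques.** Rule (4) adapts the linear feedback of the self-balancing walk of Alweiss, Liu and Sawhney (2021). Their walk chooses the sign of a known vector. We choose only the start of an episode in an unknown Markov chain. The lower bound uses the Hadamard example of discrepancy theory (see Spencer, 1985).

Cheung (2019) identified the need to alternate between recurrent classes. Chandrasekaran and Tewari (2021) switch policies by travelling to a random state, and Provodin et al. (2024) explore along shortest paths. Our navigator is an optimistic shortest-path learner in the style of Jaksch et al. (2010) and Rosenberg et al. (2020). The debts are virtual queues (Neely, 2010), and the recursion in Lemma A.1 follows Dani, Hayes and Kakade (2008).

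## 6 Conclusion

For long horizons, forbidding cancellation across $K$ windows adds $\tilde\Theta(n^{1/4}\sqrt{DKT})$ to the unconstrained minimax regret, and this rate is attainable in polynomial time.

The result has limits. Because of the term $DS^3A$, our bound improves on $DS\sqrt{AT}$ only when $T\gtrsim S^4A$. The algorithm takes $K$ as input, its logarithmic factors are large, and we have not tested it empirically. Weakly communicating CMDPs are not covered.

## A Omitted details for Section 4

### A.1 Concentration inequalities

We use the following form of the inequality of Freedman (1975). Let $X_j$ be martingale differences, and fix $\eta,t>0$. With probability at least $1-e^{-t}$, for every $k$ such that $X_1,\dots,X_k\le1/\eta$,
$$\sum_{j\le k}X_j\le\eta\sum_{j\le k}\mathbb E_{j-1}X_j^2+t/\eta .\tag{5}$$
It follows from $e^x\mathbf 1\{x\le1\}\le1+x+x^2$ and Ville's inequality. In particular, a sum of adapted $[0,1]$ variables and the sum of their conditional means agree w.h.p. up to a factor $2$ and an additive $CL$.

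We also use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.4). For independent centered symmetric $S\times S$ matrices with $\|X_j\|\le M$ and $\|\sum_j\mathbb EX_j^2\|\le M'$,
$$\Pr\Big(\Big\|\sum_jX_j\Big\|\ge t\Big)\le2S\exp\Big(-\frac{t^2}{2M'+2Mt/3}\Big).$$

### A.2 Proof of the Navigation lemma (Lemma 4.4)

By Chernoff's bound, w.h.p. the true distributions are always plausible. Divide the navigation steps into periods with a fixed target and a fixed model. There are at most $M+dL$ periods. In a period, let $u\le D$ be the optimistic hitting time, and put $f=2-u/D\in[1,2]$.

Consider a step from $s$ with true distribution $p$ and optimistic distribution $q$. Then $qf=f(s)+1/D$. Put
$$\varepsilon=\sum_{s'}\big(\sqrt{q(s')}-\sqrt{p(s')}\big)^2,\qquad \mathsf v=\mathrm{Var}_pf .$$
The identity $q-p=2\sqrt p(\sqrt q-\sqrt p)+(\sqrt q-\sqrt p)^2$ gives $|qf-pf|\le2\sqrt{\varepsilon\mathsf v}+\varepsilon$. Therefore
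$$p(f^2)\ge(qf)^2-8\sqrt{\varepsilon\mathsf v}-4\varepsilon+\mathsf v\ge f(s)^2+\frac2D+\frac{\mathsf v}2-36\varepsilon .$$

Since $\mathrm{Var}_p(f^2)\le16\mathsf v$, inequality (5) with $\eta=1/32$ gives
$$\sum\big(p(f^2)-f(s')^2\big)\le\tfrac12\sum\mathsf v+32L .$$
The differences $f(s')^2-f(s)^2$ telescope to at most $3$ in each period. A pair with count $k$ has $\varepsilon\le4SL/\max\{1,k\}$, so $\sum\varepsilon\le CSdL^2$. Summing over the steps proves the lemma. ∎

### A.3 Proof of the Planning lemma (Lemma 4.5)

Let $R=b\lceil EL^3/b\rceil\le2EL^3$ be the maximal number of rounds. The first term of $F$ equals
$$\max_f\{2f\cdot\hat\theta(Ny)-\|f\|^2_{G(y)}\},$$
with maximizer $h$. So it is convex in $y$, with partial derivatives $N_xg_x$.

We use only two properties of the chosen $y$. The first is $F(y)\le F(0)=0$. The second is that, for every probability vector $\mu\in\mathcal C(\tau)$,
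$$\sum_x\frac{\mu_x}{N_x}\big(N_xg_x+E\omega_xy_x-\omega_x(2+\zeta_x)\big)\ge-e^{-L}.\tag{6}$$
The exact minimizer satisfies (6) with right side $0$, because the feasible set is a cone. The function $F$ is strongly convex, with polynomially bounded second derivatives on $[0,1]^d$. Hence inverse-polynomial accuracy gives both properties.

**Deterministic bounds.** While all $N_x\le e^L$, the leverages sum to at most $2\log\det(V/E)\le CSL$. Thus $\sum_x\omega_x\le E$ and $\|2\cdot\mathbf 1+\zeta\|_\omega\le3\sqrt E$. From $F(y)\le0$ and Cauchy–Schwarz,
$$\|y\|_\omega\le\frac6{\sqrt E},\qquad \|h\|_{G(y)}\le3,\qquad \|h\|_V\le3\sqrt E,\qquad \|h\|_2\le3 .\tag{7}$$
In particular $y_x\le1/(2b)$, so $N$ at most doubles between proposals. With $X$ as in the lemma, $N\le2(\mathbf 1+X)$ throughout. This keeps $N_x\le e^{L-1}$. It also gives $\nu\le2(\mathbf 1+X)$.

The Poisson means for pair $x$ sum to at most $RN_x/E$. The Poisson tail bound now proves part 2.

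**Lemma A.1 (Estimation lemma).** W.h.p., in every round:

- **(a)** $\Sigma_x\preceq2\hat\Sigma_x+\frac{CL}{N_x}I$ and $\hat\Sigma_x\preceq2\Sigma_x+\frac{CL}{N_x}I$;
- **(b)** $\omega_x/N_x$ is at most $C$ times its value in any earlier round;
- **(c)** $\|\hat\theta(Ny)-\theta(Ny)\|_{V^{-1}}\le\frac16\|y\|_\omega$ for all $y\ge0$.

*Proof.* For (a), take the first $j$ model samples of $x$. Conjugate $vv^\top-\Sigma_x$ by $(j\Sigma_x+CLI)^{-1/2}$, and apply matrix Bernstein with $t=1/2$ and $M=M'=2/(CL)$. Then take a union bound over $x$ and $j$.

For (b), the leverage of a sample of $x$ has conditional mean $\kappa=\mathrm{tr}(V^{-1}\Sigma_x)$. By (5), $\omega_x/L^2$ is within a constant factor of $L+\sum\kappa$, summed over the samples of $x$. These $\kappa$ are nonincreasing, because $V$ grows. So $(L+\sum\kappa)/\lceil N_x\rceil$ is nonincreasing.

For (c), fix a nonempty set $\mathcal U$ of pairs. Let $Z$ be the running sum of $\epsilon=v-\theta_x$ over the model samples of pairs in $\mathcal U$. Put
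$$Y=\|Z\|^2_{V^{-1}}=\max_f\{2f\cdot Z-\|f\|_V^2\}.$$
Samples from outside $\mathcal U$ cannot increase $Y$. For a sample from $\mathcal U$, let $f=V^{-1}Z$ be the old maximizer, and write the new one as $f+f'$. Since
$$((f+f')\cdot v)^2\ge\tfrac12(f\cdot v)^2-\tfrac12\|f'\|_V^2,$$
maximizing over $f'$ shows that $Y$ increases by at most
$$\Delta=2f\cdot\epsilon-\tfrac12(f\cdot v)^2+2\|\epsilon\|_{V^{-1}}^2 .$$

While $Y\le E$ we have $\|f\|_2\le1$. Then
$$|\Delta|\le C,\qquad \mathbb E\Delta\le-\tfrac12\|f\|^2_{\Sigma_x}+2\kappa,\qquad \mathbb E\Delta^2\le C(\|f\|^2_{\Sigma_x}+\kappa).$$
Apply (5) with a small constant $\eta$ and $t=|\mathcal U|L$. Up to and including the first time that $Y>E$, we get
$$Y\le C\Big(|\mathcal U|L+\sum\kappa\Big)\le CL^{-2}\omega(\mathcal U),\qquad\text{where }\omega(\mathcal U)=\sum_{x\in\mathcal U}\omega_x .$$
The right side is less than $E$, so that time never comes. The failure probabilities sum over all $\mathcal U$ to at most $2de^{-L}$.

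Let $Z_x=\lceil N_x\rceil(\hat\theta_x-\theta_x)$, and take $y\ge0$ with $\|y\|_\omega=1$. Then $y\le\mathbf 1$. Decomposing $y$ into level sets gives
$$\Big\|\sum_xy_xZ_x\Big\|_{V^{-1}}\le\frac CL\int_0^1\sqrt{\omega(\{y>t\})}\,dt .$$
The part of the integral below $E^{-1/2}$ is at most $1$. Since $\int_0^1 t\,\omega(\{y>t\})\,dt=1/2$, Cauchy–Schwarz bounds the rest by $\sqrt{\log E}$. The norm is therefore at most $C/\sqrt L\le1/6$. Replacing $y_x$ by $y_xN_x/\lceil N_x\rceil$ proves (c). ∎

**Part 1.** Membership in $\mathcal C(\tau)$ holds because $N_k-\mathbf 1=\sum_{j<k}N_jy_j$, where $j,k$ index rounds. Let $\nu_k$ be the record of round $k$. By (7) and (c), for all $f$,
$$f\cdot\theta(N_ky_k)\le4\|f\|_{G(y_k)} .$$
By (a) and $L\sum_xy_x\le\sum_x\omega_xy_x\le6$, we have $G(y_k)\preceq C(I+\Sigma(\nu_k))$. Moreover,
$$\sum_{j<k}\nu_j\le(1+R/E)(N_k-\mathbf 1)\le2R\nu_k .$$
Cauchy–Schwarz then gives
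$$f\cdot\theta(\nu_k)\le C\|f\|_{I+\Sigma(\nu_k)}+\frac CE\sum_{j<k}\|f\|_{I+\Sigma(\nu_j)}\le\frac{CR}E\|f\|_{I+\Sigma(\nu_k)} .$$
Sum over the $b$ records of a proposal and apply Cauchy–Schwarz again. The imbalance is at most $CL^3\sqrt b$.

**The debts stay small.** Let $\mathcal G_k$ be the event that round $k$ takes place and (a)–(c) hold through that round. It is determined before the test samples of round $k$ are read. Condition on the history up to that point, assume $\mathcal G_k$, and use primes for next-round values.

Put $o_x=2N_x(\hat\theta_x-\theta_x)\cdot h$. By (c) and (7), $|o\cdot y|\le\sqrt E\|y\|_\omega$ for all $y\ge0$. Define $t_x=(o_x-\omega_x\zeta_x)/(10E)$. The definition of $\zeta$ gives
$$|t_x|\le\tfrac15\sqrt{\omega_x/E},\qquad \sum_xe^{z_x/10}\,t_x\le0 .$$

Let $\Delta_x$ be the change in $z_x$ before the positive part is taken. Since $|v\cdot h|/5\le1$, the compound Poisson formula and (a) give
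$$\log\mathbb Ee^{\Delta_x/10}\le\frac{N_x\big(g_x-2\theta_x\cdot h+\frac25\|h\|^2_{\Sigma_x}\big)-\omega_x(1+\zeta_x)}{10E}\le t_x-\frac{\omega_x}{20E}.$$
The right side is at most $t_x-t_x^2\le\log(1+t_x)$. Hence
$$\mathbb E\sum_xe^{z_x'/10}\le d+\sum_xe^{z_x/10}.$$
Induction on $k$, together with $[t]_+\le10e^{t/10}$, yields the unconditional bound
$$\mathbb E\Big[\mathbf 1_{\mathcal G_k}\sum_x[z'_x-L^2]_+\Big]\le10d(k+1)e^{-L^2/10}.\tag{8}$$

**Part 3.** Now $\mu^*\in\mathcal C(\tau)$. Let $\beta_x$ be the running minimum of $\omega_x/N_x$, multiplied by the constant in (b). It is nonincreasing, and on $\mathcal G_k$ it lies between $\omega_x/N_x$ and $C\omega_x/N_x$. Define
$$\Phi=\sum_x\mu_x^*\Big(\frac{[L^2-z_x]_+}{N_x}+2\beta_x(L-\log N_x)\Big).$$
On $\mathcal G_k$ we have $e^{-L}\le\Phi\le CL\sum_x\mu^*_x\omega_x/N_x$.

For the first term of $\Phi$, use $N'\ge N$ and
$$[L^2-z_x']_+\le[L^2-z_x]_+-\Delta_x+[z_x'-L^2]_+ .$$
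The test samples contribute $2h\cdot\theta(\mu^*)/E=0$ to the mean of $-\sum_x\mu_x^*\Delta_x/N_x$. By (6), that mean is therefore at most
$$\sum_x\mu_x^*\frac{\omega_x}{N_x}\Big(y_x-\frac1{2E}\Big).$$

The second term of $\Phi$ decreases by at least
$$\sum_x2\mu_x^*\beta_x\log(1+y_x)\ge\sum_x\mu_x^*\frac{\omega_x}{N_x}y_x .$$
The terms in $y$ cancel. With (8), we obtain
$$\mathbb E[\mathbf 1_{\mathcal G_{k+1}}\Phi_{k+1}]\le\Big(1-\frac1{CLE}\Big)\mathbb E[\mathbf 1_{\mathcal G_k}\Phi_k]+10d(k+1)e^{-L^2/10}.$$
Since $\Phi_1\le CL^4$ and $R\ge EL^3$, it follows that
$$\Pr(\mathcal G_R)\le e^L\,\mathbb E[\mathbf 1_{\mathcal G_R}\Phi_R]\le e^{-L}.$$
So w.h.p. the run is stopped before round $R$, by a proposal of mass at least $w$. ∎

### A.4 Proof of the Execution lemma (Lemma 4.6)

Condition on $\nu$. Call $f$ *centered* if $\rho f=0$. Write $\|f\|^2=\langle f,f\rangle$ and $\mathrm{sp}(f)=\max f-\min f$. Define
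$$\mathcal E(f)=\sum_{s,s'}\rho(s)P(s,s')\big(f(s')-f(s)\big)^2,\qquad \mathcal B(u,f)=\langle u,f-(1-r)Pf\rangle .$$

**Step 1: Coercivity.** Let $\bar f$ be the uniform average of $f$. Then
$$W\mathcal E(f)=\|f\|^2_{\Sigma(\nu)}+2\Lambda\|f-\bar f\|_2^2 .$$
Teleports conserve flow, so $W\rho(Pf-f)=(f-\bar f)\cdot\theta(\nu)$. Consequently
$$\mathrm{sp}(f)^2\le\frac W\Lambda\mathcal E(f),\qquad |\rho(Pf-f)|\le B\sqrt{\mathcal E(f)/W}.\tag{9}$$

For centered $f$ we have $\mathcal E(f^2)\le4\,\mathrm{sp}(f)^2\mathcal E(f)$. Thus (9) gives $|\rho(P(f^2)-f^2)|\le2B\mathcal E(f)/\sqrt\Lambda$. Combining this with the identity
$$2\langle f,f-Pf\rangle=\mathcal E(f)-\rho(P(f^2)-f^2),$$
we get
$$\mathcal B(f,f)\ge r\|f\|^2+\tfrac18\mathcal E(f)\qquad\text{for centered }f.\tag{10}$$

**Step 2: One episode.** For centered $g$, let $X_g$ be the sum of $g(s_t)$ over an episode. Let $U(s)=U_g(s)$ be its mean when the episode starts at $s$. Then $U=g+(1-r)PU$. Put $U^\circ=U-\rho U$ and
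$$a(g)=\langle g,U\rangle=\mathcal B(U^\circ,U^\circ).$$
We have $r\rho U=(1-r)\rho(PU-U)$ and $rW\ge\Lambda$. So (9) and (10) give
$$\mathcal E(U)\le8a(g),\qquad r|\rho U|\le B\sqrt{8a(g)/W},\qquad \|U\|^2\le2a(g)/r .\tag{11}$$

Take $g=\mathbf 1_s-\rho(s)$. Then $a(g)\le\rho(s)\,\mathrm{sp}(U)$, while $\mathrm{sp}(U)^2\le8Wa(g)/\Lambda$. Hence
$$\mathrm{sp}(U)\le8\bar\nu(s)/\Lambda,\qquad r|\rho U|\le8B\rho(s)/\sqrt\Lambda\le\rho(s)/2 .$$
The expected number of visits to $s$, as a function of the start state, is $U+\rho(s)/r$. From any start it is therefore at most $\Gamma=10\bar\nu(s)/\Lambda$. Every start law that the executor uses lies between $\rho/2$ and $3\rho/2$. Under such a law, the expected number lies between $\rho(s)/(4r)$ and $9\rho(s)/(4r)$.

Given that it is positive, the number of visits is geometric with mean at most $\Gamma$. Its second moment is thus at most $2\Gamma$ times its mean, and w.h.p. it is at most $L\Gamma$. Applying (5) in both directions with $\eta=1/(L\Gamma)$ proves part 2 of the lemma.

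For general centered $g$, the variable $X_g-U(s_1)$ is a sum of martingale increments. The increment at a state $s$ has variance at most
$$\sum_{s'}P(s,s')\big(U(s')-U(s)\big)^2+rU(s)^2 .$$
So under any of the executor's start laws,
$$\mathbb EX_g^2\le\tfrac32\|U\|^2+\frac9{4r}\big(\mathcal E(U)+r\|U\|^2\big)\le\frac{Ca(g)}r .\tag{12}$$

**Step 3: The pilot.** Fix $f$ and $u$ with $\|u\|_\infty\le1$. The variable $\langle u,(\hat P-P)f\rangle$ is a sum of independent centered terms, with total variance at most $\mathcal E(f)/W$. Each term has magnitude at most $\mathrm{sp}(f)/W\le\sqrt{\mathcal E(f)/(\Lambda W)}$. By (5), for $t\le\Lambda$, the variable has magnitude at most $2\sqrt{t\mathcal E(f)/W}$ with probability at least $1-2e^{-t}$.

Taking $t=L$, we get w.h.p., for each fixed $f$,
$$|\rho(\hat P-P)f|\le C\sqrt{L\mathcal E(f)/W}.\tag{13}$$
Next take $t=SL$. Use a union bound over $u\in\{\pm1\}^S$ and over a $\frac12$-net of the $\mathcal E$-unit ball of centered functions, which has at most $5^S$ points. W.h.p., for all $u$ and $f$ simultaneously,
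$$|\langle u,(\hat P-P)f\rangle|\le C\|u\|_\infty\sqrt{SL\mathcal E(f)/W}.\tag{14}$$
Let $\hat{\mathcal B}$ be $\mathcal B$ with $\hat P$ in place of $P$. By (9), (10) and (14), $\hat{\mathcal B}(f,f)\ge\mathcal E(f)/16$ for centered $f$.

**Step 4: Program (3) is feasible, with value at most $CB^2/(rW)$.** For centered $u$, the measure $\sigma$ has mass one. Write $\sigma(s)=\rho(s)(1+\vartheta(s))$. The centered function $\vartheta$ is characterized by
$$r\langle\vartheta,f\rangle=\hat{\mathcal B}(u,f)-(1-r)\rho\hat Pf\qquad\text{for all centered }f.\tag{15}$$
We construct $u=u_1+u_2$. The first part absorbs the noise of the pilot, and the second absorbs the imbalance of $\nu$. Each equation below has a unique centered solution, by coercivity.

*The first part.* Put $\Pi f=\rho(f\psi)$ and $\gamma=r^2W/L^2$, and let
$$\mathcal B_\gamma(u,f)=\mathcal B(u,f)+\gamma\,\Pi u\cdot\Pi f .$$
Define $u_1$ by
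$$\mathcal B_\gamma(u_1,f)=(1-r)\rho(\hat P-P)f\qquad\text{for all centered }f.\tag{16}$$

Let $\mathcal L$ be a fixed linear functional on centered functions, with $|\mathcal Lf|\le\kappa\sqrt{\mathcal B_\gamma(f,f)}$. Let $f_{\mathcal L}$ solve $\mathcal B_\gamma(\cdot,f_{\mathcal L})=\mathcal L$. This function does not depend on the pilot, and $\mathcal B_\gamma(f_{\mathcal L},f_{\mathcal L})\le\kappa^2$. By (16), (13) and (10), w.h.p.
$$|\mathcal Lu_1|\le C\kappa\sqrt{L/W}.$$
Apply this to $\mathcal Lf=f(s)$, with $\kappa=\sqrt{8W/\Lambda}$. Apply it also to $\mathcal Lf=\lambda\cdot\Pi f$, with $\kappa=\|\lambda\|_2/\sqrt\gamma$, where $\lambda$ ranges over the vectors $\psi(s)$ and $\lambda_i$ of (2). This gives
$$\|u_1\|_\infty\le\frac1{2\sqrt S},\qquad \frac\gamma r|\psi(s)\cdot\Pi u_1|\le\frac18,\qquad |\langle u_1,e_i\rangle|\le\frac{CL^{3/2}\sqrt n}{rW}\le\frac{B^2}{rW}.$$

*The second part.* For $w\in\mathbb R^{m+1}$ with $\|w\|_1\le1$, put $e_w=\sum_iw_ie_i$. Define $u_2=u_2(w)$ by
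$$\hat{\mathcal B}(u_2,f)+\frac r{16}\langle e_w,f\rangle=(1-r)\rho Pf+(\mathcal B-\hat{\mathcal B})(u_1,f)\tag{17}$$
for all centered $f$. By (9) and (14), the right side is at most $2B\sqrt{\mathcal E(f)/W}$.

The map $w\mapsto u_2(w)$ is affine. By Kakutani's fixed-point theorem, some $w$ maximizes $w'\mapsto\langle e_{w'},u_2(w)\rangle$ over the $\ell_1$ unit ball. For this $w$, taking $f=u_2$ in (17) gives
$$\tfrac1{16}\mathcal E(u_2)+\tfrac r{16}\max_i|\langle u_2,e_i\rangle|\le2B\sqrt{\mathcal E(u_2)/W}.$$
Hence
$$\mathcal E(u_2)\le\frac{CB^2}W,\qquad \max_i|\langle u_2,e_i\rangle|\le\frac{CB^2}{rW}.$$
By (9), $\|u_2\|_\infty\le CB/\sqrt\Lambda\le1/(2\sqrt S)$.

Finally, add (16) and (17) and compare with (15). This shows
$$\vartheta=-\frac\gamma r\,\psi\cdot\Pi u_1-\frac1{16}(e_w-\rho e_w),$$
so $\|\vartheta\|_\infty\le1/4$. Thus $u_1+u_2$ is feasible and has the claimed value.

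**Step 5: The feedback.** From now on, $u,q,\sigma$ come from the solution of (3). Write $U_\lambda$ and $a(\lambda)$ for $U_g$ and $a(g)$ with $g=\lambda\cdot\psi$. Let $\mathbf U$ be the vector-valued function with $\lambda\cdot\mathbf U=U_\lambda$, and put
$$M=\sum_s\rho(s)\mathbf U(s)\psi(s)^\top .$$
This matrix depends on neither the pilot nor the episodes. As long as rule (4) is in use,
$$Q_j=(I-\alpha M)Q_{j-1}+\xi+\epsilon_j .$$
Here $\epsilon_j=Q_j-\mathbb E_{j-1}Q_j$, and
$$\xi=\sigma\mathbf U-\frac{q\psi}r=\frac{1-r}r\,q(P-\hat P)\mathbf U .$$

We have $\lambda^\top M\lambda=a(\lambda)$. By (2) and (11), $\|M^\top\lambda\|_2^2\le4\|U_\lambda\|^2\le8a(\lambda)/r$. Therefore
$$\|(I-\alpha M^\top)\lambda\|_2^2\le\|\lambda\|_2^2-\alpha a(\lambda).$$
Fix $\lambda$ with $\|\lambda\|_2\le1$, and put $\lambda^{(k)}=(I-\alpha M^\top)^k\lambda$. Then
$$\|\lambda^{(k)}\|_2\le1,\qquad \sum_{k\ge0}a(\lambda^{(k)})\le1/\alpha .$$
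If rule (4) was used in the first $j$ episodes, then
$$\lambda\cdot Q_j=\sum_{k=1}^j\lambda^{(j-k)}\cdot(\xi+\epsilon_k).$$

To bound the terms in $\xi$, apply (13) to the fixed functions $U_{\lambda^{(k)}}$, and apply (14) with $\|u\|_\infty\le S^{-1/2}$. W.h.p.,
$$\sum_{k<H}|\lambda^{(k)}\cdot\xi|\le\frac Cr\sum_{k<H}\sqrt{\frac{La(\lambda^{(k)})}W}\le\frac Cr\sqrt{\frac{LH}{\alpha W}}\le\frac{CL^{11/2}}r .$$

For fixed $j$, the terms $\lambda^{(j-k)}\cdot\epsilon_k$ are martingale differences, whichever start laws are used. By (12), their conditional variances sum to at most $C/(\alpha r)$. W.h.p. all episodes have length at most $2L/r$, and then each term has magnitude at most $CL/r$. Inequality (5) with $\eta=r/L^{5/2}$ bounds the magnitude of their sum by $CL^{7/2}/r$.

Together these give $|\lambda\cdot Q_j|\le1/(8\alpha)$. Taking $\lambda=\psi(s)/2$ for each $s$, induction on $j$ shows that rule (4) is always used. Taking $\lambda=\lambda_i/\sqrt n$ then gives $|\lambda_i\cdot Q_j|\le\sqrt n/(8\alpha)$ for all $i$ and $j$.

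The sum of $e_i-\rho e_i$ over the first $j$ episodes equals $\lambda_i\cdot Q_j+j\langle u,e_i\rangle/r$. Any stretch of chain steps consists of whole episodes and at most two partial ones. By Step 4, its sum is at most
$$\frac{\sqrt n}{4\alpha}+\frac Hr\cdot\frac{CB^2}{rW}+\frac{CL}r=\tilde O(b/r)\le\tilde O(\ell b).$$
This proves part 1. ∎

### A.5 Proof of Theorem 4.2

**The instance.** Let $N$ be the largest power of two with $2N-1\le n$. Then $N\ge2$ and $N>n/4$. Arrange the states in a binary tree with depth at most $\log_2S$ and $\lceil S/2\rceil\ge N$ leaves.

At an internal node, the actions move to its children. At a leaf, the action *leave* moves to the root with probability $2/D$, and otherwise stays. At $N$ designated leaves, one action, *work*, stays in place. All remaining leaf actions are copies of *leave*. The diameter is at most $D/2+2\log_2S\le D$.

Let $\mathsf H$ be an $N\times N$ Hadamard matrix whose first row is constant. For each other row $k$ and each sign, introduce a constraint in which working at leaf $j$ costs $(1\pm\mathsf H_{kj})/2$. This uses $2(N-1)\le m$ constraints, and the others have zero cost. Work has main cost $0$. All other actions have main cost $1$ and auxiliary costs $0$. All thresholds are $1/2$.

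The uniform distribution on the work pairs is feasible in (1), so $J^*=0$. A policy that never works has Slater gap $1/2$.

**The argument.** Put $\Delta=N^{1/4}\sqrt{DKT}$, and suppose that $\mathbb E\,\mathrm{Reg}_K(T)<\Delta/50$. Let $M$ be the number of non-work steps, so $M\le\mathrm{Reg}_K(T)$. Let $Y$ be the number of moves from a leaf to the root, so $\mathbb EY\le2\,\mathbb EM/D$. By Markov's inequality, there is a trajectory on which
$$M\le\mathrm{Reg}_K(T)\le\frac{3\Delta}{50},\qquad Y\le\frac{6\Delta}{50D}.$$

Cut time into blocks of length $w=\lceil N^{3/4}\sqrt{DT/K}\rceil$. The assumption on $T$ gives
$$w\le2N^{3/4}\sqrt{DT/K}\le\frac T{4K},\qquad \Delta\le\frac T8 .$$
In particular, there are at least $3T/(4w)$ full blocks. Discard each block that has at least $N/2$ moves to the root, or more than $w/2$ non-work steps. The number discarded is at most
$$\frac{2Y}N+\frac{2M}w\le\frac{24}{50}\cdot\frac Tw+\frac1{50}\cdot\frac Tw=\frac T{2w}.$$
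At least $T/(4w)\ge K$ blocks remain.

In a remaining block, let $t\in\mathbb R_+^N$ count the work steps at each designated leaf. Then $|t|\ge w/2$, and $t$ has at most $N/2$ nonzero entries. Hence
$$\sum_{k\ge2}(\mathsf Ht)_k^2=N\|t\|_2^2-|t|^2\ge|t|^2 .$$
Some row $k\ge2$ therefore has $|(\mathsf Ht)_k|\ge w/(2\sqrt N)$. For the corresponding constraint, the work steps in this block have total excess at least $w/(4\sqrt N)$. Each non-work step lowers that excess by $1/2$.

Choosing $K$ remaining blocks as windows gives
$$\mathrm{Reg}_K(T)\ge\frac{Kw}{4\sqrt N}-\frac M2\ge\frac\Delta4-\frac{3\Delta}{100}>\frac{3\Delta}{50},$$
a contradiction. Thus $\mathbb E\,\mathrm{Reg}_K(T)\ge\Delta/50\ge n^{1/4}\sqrt{DKT}/75$. ∎
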